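\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\F}{\mathcal{F}}
\newcommand{\problem}[1]{\textnormal{\textsc{#1}}}
\newcommand{\cclass}[1]{\textnormal{\textsf{#1}}}
\newcommand{\CEPVS}{\problem{Cluster Editing with Permissive Vertex Splitting}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\load}{load}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Cluster Editing with Permissive Vertex Splitting\\ and Bounded Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bentert, Crane, Drange, Reidl, and Sullivan gave a 7-approximation for \CEPVS{} and proposed to limit the number of clusters per vertex. We show how much of their constant-factor guarantee survives such a limit. For constants $2\le s\le t$, we let an algorithm put each vertex into at most $t$ clusters, and we compare it with the best solution that uses at most $s$. If $t=s$, then an $n^{1-\varepsilon}$-approximation is \cclass{NP}-hard for every $\varepsilon>0$. If $t>s$, then every constant factor below $(t-1)/(t-s)$ is \cclass{NP}-hard under the Unique Games Conjecture. For $s\ge10$ and $s<t\le(3s-1)/2$, we give a polynomial-time algorithm that attains this factor exactly. In particular, under the conjecture and for $s\ge 10$, one extra cluster per vertex lowers the approximation threshold from $n^{1-o(1)}$ to exactly~$s$.
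\end{abstract}

\section{Introduction}
\label{sec:intro}

Many clustering tasks start from pairwise judgments of similarity. In \problem{Cluster Editing}, these judgments form a complete graph with blue (similar) and red (dissimilar) edges, and one seeks a partition of the vertices that contradicts few of them~\cite{BBC}. A partition is a poor model when an object has several roles, as a word with several meanings does. Abu-Khzam et al.~\cite{AEGSS} therefore allowed a vertex to be \emph{split} into copies that may join different clusters.

Bentert, Crane, Drange, Reidl, and Sullivan~\cite{BCDRS} introduced \emph{permissive} splits, which treat the two colors alike. They showed that a solution amounts to a family of overlapping clusters in which each vertex pays one unit for every cluster beyond its first. Their results depend sharply on whether all pairs have been judged. With missing judgments, an $n^{1-\varepsilon}$-approximation is \cclass{NP}-hard. On complete inputs, where the problem is called \CEPVS{}, they gave a 7-approximation and conjectured that factor 4 is possible.

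This objective controls only the total number of memberships. A cheap solution may still put one vertex into very many clusters, even if we know that no word has more than a dozen meanings. Bentert et al.\ accordingly suggested restricting the number of clusters per vertex, which we call the \emph{overlap}, as a direction for parameterized complexity. We ask what the restriction does to approximation. The question is closely tied to their algorithm, which covers the blue edges between split vertices with one common cluster. This costs at most one more unit per split vertex, but a vertex that has reached its limit cannot join that cluster at any price.

Bounds on the overlap appear in several other clustering models~\cite{BGU,FGKNU}. For exclusive splitting without edge edits, Kumar et al.~\cite{KKKS} recently showed that splitting into a cluster graph takes linear time with two copies per vertex and is \cclass{NP}-hard with three or more. The work closest to ours concerns edge-colored hypergraphs, where the clusters are colors named in the input. With $s$ colors per vertex, Crane et al.~\cite{CLSV} gave an $(s+1)$-approximation for that problem. Lee, Shin, and An~\cite{LSA} proved this factor optimal under the Unique Games Conjecture, and obtained better factors by exceeding the bound. We know of no published approximation results for permissive splitting with bounded overlap on complete inputs.

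We fix constants $2\le s\le t$ and consider algorithms that output overlap at most $t$ while competing with the optimum for overlap at most $s$. We first show that, for $t=s$, an $n^{1-\varepsilon}$-approximation is \cclass{NP}-hard (Theorem~\ref{thm:strict}). Thus a strict bound on the overlap makes complete inputs as hard to approximate as incomplete ones.

Our main result concerns $t>s$. Assuming the Unique Games Conjecture~\cite{Khot},\footnote{A proof of the conjecture has recently been announced~\cite{OpenAI}. We keep it as an explicit hypothesis so that its use is visible.} it is \cclass{NP}-hard to achieve any constant factor below
\[
    \frac{t-1}{t-s}
\]
(Theorem~\ref{thm:hard}). Hence, retaining factor 7 requires overlap at least $s+(s-1)/6$, and factor 4 requires at least $s+(s-1)/3$. Finally, we give a polynomial-time algorithm with factor $\max\{3,(t-1)/(t-s)\}$ for $s\ge10$, and with factor $\max\{3,t/(t-s)\}$ for all $s\ge2$ (Theorem~\ref{thm:alg}). For $s\ge10$, the lower bound is therefore tight whenever it is at least 3.

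\section{Preliminaries}
\label{sec:prelims}

We write $[m]=\{1,\dots,m\}$. A \emph{correlation graph} $G=(V,B,R)$ is a complete graph on $n=|V|$ vertices whose edges are partitioned into blue edges $B$ and red edges $R$. A \emph{red clique} is a set of vertices that are pairwise joined by red edges, and \emph{blue cliques} are defined likewise. A \emph{bad star} consists of a red clique of at least two \emph{leaves} and a \emph{center} joined to all leaves by blue edges. In our constructions we list only the blue edges; all others are red.

\begin{definition}
An \emph{overlapping clustering} of $G$ is a family $\F$ of subsets of $V$ with union $V$ such that
\begin{itemize}
\item both ends of each blue edge lie in a common member of $\F$, and
\item each red edge $uv$ has $u\in X$ and $v\in Y$ for some distinct $X,Y\in\F$.
\end{itemize}
Let $\#\F(v)$ be the number of members containing $v$. The \emph{cost} of $\F$ is $\sum_{v}(\#\F(v)-1)$, and its \emph{overlap} is $\max_v\#\F(v)$.
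\end{definition}

The minimum cost equals the minimum number of permissive splits that cluster $G$~\cite[Lemma~1]{BCDRS}, so we will not need the splitting operation itself. For $s\ge2$, let $\opt_s(G)$ be the minimum cost of an overlapping clustering with overlap at most $s$. The family consisting of $V$ and all singletons shows that this minimum exists and is at most $n$. For constants $2\le s\le t$, an \emph{$(s,t,\rho)$-approximation} is a polynomial-time algorithm for the following task.

\begin{center}
\fbox{\begin{tabular}{l p{0.74\textwidth}}
\textbf{Input:} & A correlation graph $G$.\\
\textbf{Problem:} & Find an overlapping clustering of $G$ with overlap at most $t$ and cost at most $\rho\cdot\opt_s(G)$.
\end{tabular}}
\end{center}

It is convenient to describe a solution by telling each vertex the names of its clusters.

\begin{definition}
A \emph{labeling} of $G$ assigns a finite nonempty set $L(v)$ to each vertex such that $L(u)\cap L(v)\neq\emptyset$ for each blue edge $uv$, and $|L(u)\cup L(v)|\ge2$ for each red edge $uv$. Its \emph{cost} is $\sum_v(|L(v)|-1)$, and its \emph{overlap} is $\max_v|L(v)|$. A vertex is \emph{unsplit} if it has one label, and \emph{split} otherwise.
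\end{definition}

We use three immediate facts without further mention. A red edge with a split end imposes no condition. The unsplit vertices of a red clique have distinct labels. The label of an unsplit vertex is a label of each of its blue neighbors.

\begin{lemma}\label{lem:labels}
Overlapping clusterings and labelings can be converted into each other in polynomial time without increasing cost or overlap.
\end{lemma}
\begin{proof}
Given $\F$, let $L(v)=\{X\in\F\mid v\in X\}$. Given $L$, let $\F$ contain the set $X_a=\{v\mid a\in L(v)\}$ for each label $a$. Also add $\{v\}$ for each vertex $v$ that has two labels $a\ne b$ with $X_a=X_b$. Then $\#\F(v)\le|L(v)|$ for all $v$, and the condition on blue edges holds. For a red edge $uv$, choose distinct labels $a\in L(u)$ and $b\in L(v)$. If $X_a\neq X_b$, these are the required two members. Otherwise $u$ has both labels, and we use $\{u\}$ and $X_b$.
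\end{proof}

Like Bentert et al., we use large blue cliques to make splits expensive. For positive integer weights $w$, let $G^w$ arise by replacing each vertex $v$ with a blue clique of $w(v)$ copies. An edge between copies of distinct vertices $u$ and $v$ has the color of $uv$. The \emph{weighted cost} of a labeling of $G$ is $\sum_v w(v)(|L(v)|-1)$.

\begin{lemma}\label{lem:weights}
For every $s\ge2$, the minimum weighted cost of a labeling of $G$ with overlap at most $s$ equals $\opt_s(G^w)$.
\end{lemma}
\begin{proof}
Giving every copy of $v$ the set $L(v)$ turns a labeling of $G$ into one of $G^w$, whose cost is the weighted cost of $L$. Conversely, given a labeling of $G^w$, keep for each $v$ a copy with the fewest labels. This yields a labeling of $G$ whose weighted cost is at most the original cost. Neither step increases the overlap, so the claim follows from Lemma~\ref{lem:labels}.
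\end{proof}

\section{Strict Overlap Bounds}
\label{sec:strict}

We begin with the case $t=s$. An $(s,s,n)$-approximation is trivial, since we can recognize instances of cost zero and can always achieve cost at most $n$. This is essentially best possible.

\begin{theorem}\label{thm:strict}
For every $s\ge2$ and $0<\varepsilon<1$, there is no $(s,s,n^{1-\varepsilon})$-approximation unless $\cclass{P}=\cclass{NP}$.
\end{theorem}
\begin{proof}
Let $\varphi$ be an instance of \problem{3-SAT} in which each clause has three literals on distinct variables. We construct a correlation graph $G$ with a red clique of \emph{terminals}, including a terminal $h_\ell$ for each literal $\ell$. A \emph{private terminal} of a vertex $v$ is a new terminal whose only blue neighbor is $v$. To \emph{guard} $v$ with two literals $a$ and $b$ means to add two new vertices, the \emph{guards} of $v$. Each of them has blue edges to $v$, $h_a$, and $h_b$, and has $s-2$ private terminals. The graph contains the following gadgets.
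\begin{itemize}
\item For each variable $x$, there is a vertex $z_x$ with $s-1$ private terminals. It is guarded with $x$ and $\neg x$.
\item For each clause $\ell_1\vee\ell_2\vee\ell_3$, there are vertices $o_1,o_2,o_3$, and $c$, each with $s-2$ private terminals. The vertex $o_j$ has blue edges to $c$, to $h_{\ell_j}$, and to $z_x$, where $x$ is the variable of $\ell_j$. It is guarded with $\neg\ell_j$ and $\ell_{j+1}$, with indices taken modulo 3.
\end{itemize}
We claim that $\varphi$ is satisfiable if and only if $G$ has a labeling with overlap at most $s$ in which all terminals are unsplit. In such a labeling the terminals have distinct labels, and we write $\ell$ for the label of $h_\ell$.

Suppose that such a labeling exists. A guard has $s$ terminals as blue neighbors, so it has exactly their labels. A vertex guarded with $a$ and $b$ has $s-1$ terminals as blue neighbors, and none of them is a blue neighbor of its guards. It therefore has exactly one further label, its \emph{choice}, which it shares with both guards. Hence its choice is $a$ or $b$.

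For each variable $x$, set the choice of $z_x$ to true, and consider a clause. Its vertex $c$ has at most two labels besides those of its private terminals, and no $o_j$ has one of the latter. Thus two of $o_1,o_2,o_3$ share a label. If every $o_j$ chose $\neg\ell_j$, their label sets would be pairwise disjoint. So some $o_j$ chooses $\ell_{j+1}$. The only label that this vertex can share with its neighbor $z_x$ is $\ell_j$. Hence $\ell_j$ is true, and the clause is satisfied.

For the other direction, take a satisfying assignment. Give each terminal its own label, and give that label to its blue neighbors as well. Let each $z_x$ choose the true literal of $x$. In each clause, fix a true literal $\ell_j$. Let $o_j$ choose $\ell_{j+1}$, let $o_i$ choose $\neg\ell_i$ for $i\neq j$, and give $c$ the labels $\ell_{j+1}$ and $\ell_{j+2}$. The ends of every blue edge now share a label, and all non-terminals have exactly $s\ge2$ labels. This proves the claim.

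Let $N$ be the number of vertices of $G$, let $\gamma=\lceil2/\varepsilon\rceil$, and let $W=(sN)^\gamma$. Give weight $W$ to the terminals and weight 1 to all other vertices. Then $G^w$ has $n\le(sN)^{\gamma+1}$ vertices, so $n^{1-\varepsilon}\le(sN)^{\gamma-1}$. By Lemma~\ref{lem:weights}, we have $\opt_s(G^w)<sN$ if $\varphi$ is satisfiable, and $\opt_s(G^w)\ge W$ otherwise. An $(s,s,n^{1-\varepsilon})$-approximation thus returns cost below $W$ exactly when $\varphi$ is satisfiable.
\end{proof}

\section{Relaxed Overlap Bounds}
\label{sec:relaxed}

From now on, we fix $t>s\ge2$ and write $r=t-s$. The instances of Section~\ref{sec:strict} become easy, because all non-terminals can share one extra label. We prove a lower bound in Section~\ref{sec:hardness}, formulate a linear program in Section~\ref{sec:lp}, and round it in Section~\ref{sec:approx}. The lower bound rests on the following obstruction, which is shown in Figure~\ref{fig:chain}.

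\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,inner sep=2.2pt}]
  \node[v,fill=lightgray,label=above:$h_0$] (p0) at (0,0) {};
  \node[v,fill=lightgray,label=above:$h_1$] (p5) at (9,0) {};
  \foreach \i in {1,...,4} {
    \node[v,label=above:$p_{\i}$] (p\i) at (1.8*\i,0) {};
    \foreach \d in {-0.5,0,0.5} {
      \node[v,fill=lightgray] at (1.8*\i+\d,-1) {} edge[blue] (p\i);
    }
    \node at (1.8*\i,-1.5) {$K_{\i}$};
  }
  \draw[blue] (p0)--(p1)--(p2)--(p3)--(p4)--(p5);
\end{tikzpicture}
\caption{A chain with $t=m=4$. Red edges are not drawn. With overlap at most $t$, one of the gray vertices must be split.}
\label{fig:chain}
\end{figure}

\begin{definition}
A \emph{chain} consists of a blue path $(h_0,p_1,\dots,p_m,h_1)$ and, for each $i\in[m]$, a set $K_i$ of $t-1$ blue neighbors of $p_i$. The sets $\{h_0,h_1\},K_1,\dots,K_m$ must be pairwise disjoint, and their union, the \emph{frame} of the chain, must be a red clique.
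\end{definition}

\begin{lemma}\label{lem:chain}
Every labeling with overlap at most $t$ splits a vertex in the frame of every chain.
\end{lemma}
\begin{proof}
Suppose that the whole frame is unsplit, so that its vertices have distinct labels. Let $p_0=h_0$, and let $\Lambda_i$ be the set of labels on $\{h_0\}\cup K_1\cup\dots\cup K_i$. We show by induction that $L(p_i)\subseteq\Lambda_i$. This holds for $i=0$. For $i\ge1$, the vertex $p_i$ has the $t-1$ labels of $K_i$. It also shares a label with $p_{i-1}$. That label lies in $\Lambda_{i-1}$, so it is not a label of $K_i$. These are $t$ labels from $\Lambda_i$, and $p_i$ can have no others. It follows that $p_m$ lacks the label of its blue neighbor $h_1$, a contradiction.
\end{proof}

\subsection{Hardness of Approximation}
\label{sec:hardness}

A solution with overlap $s$ can handle a chain as follows. It splits $r$ of the $t-1$ vertices in each $K_i$, which leaves each $p_i$ room for the label of $h_0$ or of $h_1$. It also splits one set $K_j$ completely, so that $p_j$ can hold both labels. On a long chain, this last expense is negligible. We will arrange chains so that an algorithm has to split almost all frame vertices, using the following theorem.

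\begin{proposition}[Bansal and Khot~\cite{BK}]\label{prop:bk}
Assume the Unique Games Conjecture. For every $k\ge2$ and $\varepsilon>0$, there is a polynomial-time reduction that maps an instance $\varphi$ of \problem{3-SAT} to a $k$-uniform hypergraph $(X,E)$ with the following properties.
\begin{itemize}
\item If $\varphi$ is satisfiable, then there are disjoint sets $X_1,\dots,X_k\subseteq X$, each of size at least $(1-\varepsilon)|X|/k$, such that every hyperedge has at most one vertex in each $X_i$.
\item If $\varphi$ is unsatisfiable, then every set of more than $\varepsilon|X|$ vertices contains a hyperedge.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. For all constants $2\le s<t$ and $\rho<(t-1)/(t-s)$, there is no $(s,t,\rho)$-approximation unless $\cclass{P}=\cclass{NP}$.
\end{theorem}
\begin{proof}
Let $k=t-1$. Choose a rational $0<\varepsilon<1/2$ with $\rho\,(r/k+4\varepsilon)<1-2\varepsilon$, and let $m=\lceil1/\varepsilon\rceil$. We apply Proposition~\ref{prop:bk} twice to the same formula $\varphi$, obtaining a $k$-uniform hypergraph $(X,E)$ and an $m$-uniform hypergraph $(Y,E')$.

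The correlation graph $G$ contains a red clique consisting of two terminals $h_0,h_1$ and the $M=|X||Y|$ elements of $X\times Y$, which we call \emph{cores}. For every hyperedge $\{b_1,\dots,b_m\}\in E'$, listed in some fixed order, and every sequence $(e_1,\dots,e_m)\in E^m$, we add a blue path $(h_0,p_1,\dots,p_m,h_1)$ with new inner vertices. We join $p_i$ by blue edges to
\[
    K_i=e_i\times\{b_i\}.
\]
Since the $b_i$ are distinct, this is a chain. The total number of inner path vertices is $P=m|E'||E|^m$. We give them weight 1, the cores weight $W=\lceil s(P+1)/\varepsilon\rceil$, and the terminals weight $WM$. As $m$ is constant, $G^w$ has polynomial size.

First assume that $\varphi$ is satisfiable. Take sets $X_1,\dots,X_k$ and $Y_1,\dots,Y_m$ as in Proposition~\ref{prop:bk}, and let
\[
    I=X_1\cup\dots\cup X_{s-1},\qquad J=Y_1\cup\dots\cup Y_{m-1}.
\]
Every hyperedge in $E$ has at most $s-1$ vertices in $I$, and every hyperedge in $E'$ has a vertex outside $J$. Set $L(h_0)=\{0\}$ and $L(h_1)=\{1\}$. Each core in $I\times J$ receives a single new label, and every other core receives $\{0,1\}$.

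In each chain, choose $j$ with $b_j\notin J$. Then all of $K_j$ is labeled $\{0,1\}$, and we set $L(p_j)=\{0,1\}$. A vertex $p_i$ with $i\neq j$ receives the label $0$ if $i<j$ and the label $1$ if $i>j$. It also receives the labels of the at most $s-1$ unsplit cores in $K_i$, or one new label if there are none.

Consecutive vertices on each path share the label 0 or 1, and so do $p_i$ and each split core in $K_i$. An unsplit core in $K_i$ shares its own label with $p_i$. All unsplit vertices have distinct labels. Hence $L$ is a labeling, and its overlap is at most $s$. The fraction of cores that are unsplit is at least
\[
    (1-\varepsilon)\frac{s-1}{k}\cdot(1-\varepsilon)\frac{m-1}{m}
    \ \ge\ \frac{s-1}{k}-3\varepsilon\ =\ 1-\frac rk-3\varepsilon.
\]
The inner path vertices contribute at most $sP\le\varepsilon WM$ to the weighted cost. By Lemma~\ref{lem:weights},
\[
    \opt_s(G^w)\le(r/k+4\varepsilon)\,WM.
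\]

Now assume that $\varphi$ is unsatisfiable. Suppose that some labeling of $G$ with overlap at most $t$ has weighted cost below $(1-2\varepsilon)WM$. Then both terminals and more than $2\varepsilon M$ cores are unsplit. Call $b\in Y$ \emph{good} if more than $\varepsilon|X|$ cores in $X\times\{b\}$ are unsplit. The elements that are not good account for at most $\varepsilon M$ unsplit cores, so more than $\varepsilon|Y|$ elements are good. Hence some hyperedge $\{b_1,\dots,b_m\}\in E'$ consists of good elements. For each $i$, there is then a hyperedge $e_i\in E$ such that all of $e_i\times\{b_i\}$ is unsplit. The chain built for these hyperedges contradicts Lemma~\ref{lem:chain}. By Lemma~\ref{lem:weights},
\[
    \opt_t(G^w)\ge(1-2\varepsilon)\,WM.
\]
By the choice of $\varepsilon$, an $(s,t,\rho)$-approximation returns cost below $(1-2\varepsilon)WM$ exactly when $\varphi$ is satisfiable.
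\end{proof}

\subsection{Linear Program}
\label{sec:lp}

A labeling with overlap at most $s$ splits at least $r$ leaves of every bad star with $t$ leaves. This count leads to the factor $t/r$. To reach $(t-1)/r$, we use one more observation: if only $r$ leaves are split, then the center has no label to spare, and each split leaf must join the cluster of an unsplit leaf.

We use a variable $y_v\ge0$ for each vertex and a variable $\pi_{uv}\ge0$ for each ordered pair of distinct vertices. Writing $y(T)=\sum_{u\in T}y_u$, the constraints are
\begin{align}
    y_v+y(T)&\ge|T|-1, \label{eq:star}\\
    y(T)&\ge r, \label{eq:cap}\\
    r\,y(T)+\sum_{u\in T}\sum_{u'\in T\setminus\{u\}}\pi_{uu'}&\ge r(r+1), \label{eq:full}\\
    \sum_{u'\in K}\pi_{uu'}&\le2y_u. \label{eq:out}
\end{align}
We impose \eqref{eq:star} for each bad star with center $v$ and leaf set $T$; this is the lower bound of Bentert et al.~\cite[Lemma~2]{BCDRS}. We impose \eqref{eq:cap} and \eqref{eq:full} for the leaf set $T$ of each bad star with exactly $t$ leaves. Finally, we impose \eqref{eq:out} for each vertex $u$ and each red clique $K$ not containing $u$.

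\begin{lemma}\label{lem:valid}
The constraints have a solution with $y(V)\le\opt_s(G)$.
\end{lemma}
\begin{proof}
Take a labeling with overlap at most $s$ and cost at most $\opt_s(G)$. Let $y_v=|L(v)|-1$. Let $\pi_{uu'}=1$ if $u$ is split, $u'$ is unsplit, and $L(u')\subseteq L(u)$, and let $\pi_{uu'}=0$ otherwise.

A bad star with center $v$ and leaf set $T$ has at most $y(T)$ split leaves and at most $|L(v)|=y_v+1\le s$ unsplit leaves. This gives \eqref{eq:star} and \eqref{eq:cap}. Constraint \eqref{eq:full} is clear if at least $r+1$ leaves are split. Otherwise, exactly $r$ leaves are split, and $L(v)$ consists of the labels of the $s$ unsplit leaves. Each split leaf shares one of these labels with $v$, so the left side is at least $r^2+r$. In \eqref{eq:out}, the left side is zero if $u$ is unsplit, and at most $|L(u)|=y_u+1\le2y_u$ otherwise.
\end{proof}

There are exponentially many constraints, but the rounding needs only a few of them. Fix a rational $\rho\ge3$. For a nonnegative vector $(y,\pi)$, define
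\[
    q_v=1-\rho y_v\qquad\text{and}\qquad A=\{v\in V\mid q_v>0\}.
\]
Every $v\in A$ has $y_v<1/3$. If \eqref{eq:star} holds for all bad stars with two leaves, then $A$ contains no such star. In that case, $A$ is partitioned into blue cliques with only red edges between them. We call these cliques \emph{blocks}.

\begin{definition}
A nonnegative vector $(y,\pi)$ is \emph{admissible} if it satisfies
\begin{enumerate}
\item[(a)] all constraints \eqref{eq:star} with $|T|=2$, and all constraints \eqref{eq:cap} and \eqref{eq:full};
\item[(b)] for each vertex $v$ with blue neighbors in at least two blocks, the constraint \eqref{eq:star} in which $T$ contains, from each such block, one blue neighbor of $v$ with largest $q$-value; and
\item[(c)] for each vertex $u$, the constraint \eqref{eq:out} in which $K$ contains, from each block not containing $u$, one vertex $u'$ maximizing $\pi_{uu'}$.
\end{enumerate}
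\end{definition}

\begin{lemma}\label{lem:solve}
An admissible vector with $y(V)\le\opt_s(G)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
We use the technique of Carr et al.~\cite{CFLP}. For $\kappa=0,1,\dots,n$, let $P_\kappa$ be the polytope given by nonnegativity, \eqref{eq:star}--\eqref{eq:out}, and $y(V)\le\kappa$. In this order, run the ellipsoid method to test whether $P_\kappa$ is empty~\cite{GLS}. For each query point, check nonnegativity, the bound $y(V)\le\kappa$, and then (a), (b), and (c). This takes polynomial time because $t$ is constant. If all checks pass, stop and output the point. Otherwise, return a violated constraint of $P_\kappa$. A run that is never stopped receives only valid separating constraints, and so it certifies that $P_\kappa$ is empty. By Lemma~\ref{lem:valid}, we stop at some $\kappa\le\opt_s(G)$.
\end{proof}

\subsection{Matching Approximation}
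\label{sec:approx}

Until the proof of Theorem~\ref{thm:alg}, we assume $s\ge10$ and set $\rho=\max\{3,(t-1)/r\}$. Let $(y,\pi)$ be the vector from Lemma~\ref{lem:solve}.

Every set $U\subseteq A$ defines a labeling $L_U$, which is a variant of the simple solutions of Bentert et al. The labels include one for each block and a common label $\star$. A vertex in $U$ receives only the label of its block. A vertex $v\notin U$ receives $\star$ and the label of each block in which it has a blue neighbor from $U$. Let $d_U(v)$ be the number of these blocks. If $d_U(v)=0$, then $v$ also receives a new label of its own. The ends of each blue edge share a label, and a red edge within $U$ joins distinct blocks. So $L_U$ is indeed a labeling, and each $v\notin U$ contributes $\max\{1,d_U(v)\}$ to its cost.

We choose $U$ at random. Call $u\in A$ \emph{strong} if $q_u>1/t$, and \emph{weak} otherwise. Draw $\lambda$ uniformly from $[0,1]$. Independently of $\lambda$, \emph{select} each block with probability $\beta=2/(t-1)$, where the selections are pairwise independent. For $u\in A$, let
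\[
    \load(u)=\sum_{C}\ \max_{u'\in C}\ \rho\,\pi_{uu'},
\]
where $C$ ranges over the selected blocks not containing $u$. The set $U$ consists of
\begin{itemize}
\item each strong vertex $u$ with $q_u>\lambda$, and
\item each weak vertex $u$ with $q_u>(1-\lambda)/(t-1)$ that lies in a selected block and has $\load(u)<(s-1)/t$.
\end{itemize}
The two thresholds on $q_u$ move in opposite directions, an idea that goes back to Lov\'asz's rounding for vertex cover in partite hypergraphs~\cite{Lovasz}. They take care of bad stars with a strong leaf. The load test takes care of the rest.

\begin{lemma}\label{lem:overlap}
For every outcome of the random choices, $L_U$ has overlap at most~$t$.
\end{lemma}
\begin{proof}
Otherwise, some $v\notin U$ has $d_U(v)\ge t$. Then $v$ is the center of a bad star with a set $T\subseteq U$ of $t$ leaves from distinct blocks. By \eqref{eq:cap},
\[
    \sum_{u\in T}q_u=t-\rho\,y(T)\le t-\rho r\le1.
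\]
Hence $T$ contains a weak vertex, and its membership in $U$ implies $(1-\lambda)/(t-1)<1/t$. Thus every $u\in T$, weak or strong, has $q_u>(1-\lambda)/(t-1)$. If some vertex of $T$ were strong, the sum above would exceed $\lambda+(t-1)\cdot\frac{1-\lambda}{t-1}=1$. So all vertices of $T$ are weak.

In particular, their blocks are all selected, which gives
\[
    \rho\sum_{u\in T}\sum_{u'\in T\setminus\{u\}}\pi_{uu'}\le\sum_{u\in T}\load(u)<s-1.
\]
On the other hand, $\rho\,y(T)<t$ because $T\subseteq A$. By \eqref{eq:full}, the left side is therefore at least
\[
    \rho r(r+1)-r\rho\,y(T)>(t-1)(r+1)-rt=s-1,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:survive}
Every vertex $u$ satisfies $\Pr[u\notin U]\le\rho y_u$.
\end{lemma}
\begin{proof}
We must show that $\Pr[u\in U]\ge q_u$. This is trivial for $u\notin A$, and it holds with equality if $u$ is strong. Let $u$ be weak, and condition on its block being selected. By pairwise independence and (c), the expected load of $u$ is at most $\beta\cdot2\rho y_u\le2\beta$. By Markov's inequality, $u$ fails the load test with probability at most
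\[
    \frac{2\beta t}{s-1}=\frac{4t}{(t-1)(s-1)}\le\frac{44}{90}<\frac12,
\]
where we used $s\ge10$ and $t\ge11$. The condition on $\lambda$ is independent of the selections and holds with probability $(t-1)q_u$. Thus $\Pr[u\in U]\ge(t-1)q_u\cdot\beta/2=q_u$.
\end{proof}

\begin{lemma}\label{lem:cost}
The expected cost of $L_U$ is at most $\rho\,y(V)$.
\end{lemma}
\begin{proof}
We show that each vertex $v$ contributes at most $\rho y_v$ in expectation. Let $C_1,\dots,C_D$ be the blocks containing a blue neighbor of $v$. If $D\le1$, then $v$ contributes 1 if $v\notin U$ and 0 otherwise, so Lemma~\ref{lem:survive} applies.

Let $D\ge2$, and let $q_i$ be the largest $q$-value of a blue neighbor of $v$ in $C_i$. By (b) and $\rho\ge3$,
\[
    \rho y_v\ \ge\ \rho(D-1)-\sum_{i=1}^D(1-q_i)\ \ge\ 2D-3+\sum_{i=1}^Dq_i.
\]
For $D\ge3$, this is at least $D$, and $v$ never contributes more than $D$.

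For $D=2$, the bound reads $\rho y_v\ge1+q_1+q_2$, and we may assume $q_1\ge q_2$. The vertex $v$ contributes at most 1 unless it has blue neighbors $u_1\in C_1\cap U$ and $u_2\in C_2\cap U$, in which case it contributes 2. If $u_1$ or $u_2$ is strong, then $\lambda<q_1$, an event of probability $q_1$. If both are weak, then both blocks are selected and $\lambda>1-(t-1)q_2$. This event has probability at most $\beta^2(t-1)q_2=4q_2/(t-1)\le q_2$. The expected contribution is thus at most $1+q_1+q_2$.
\end{proof}

\begin{theorem}\label{thm:alg}
For all constants $2\le s<t$, there is a deterministic $(s,t,\rho)$-approximation with
\[
    \rho=\max\Bigl\{3,\frac{t-1}{t-s}\Bigr\}\ \text{ if } s\ge10,
    \qquad\text{and}\qquad
    \rho=\max\Bigl\{3,\frac{t}{t-s}\Bigr\}\ \text{ otherwise.}
\]
\end{theorem}
\begin{proof}
Let $s\ge10$. By Lemmas~\ref{lem:solve}, \ref{lem:overlap}, and~\ref{lem:cost}, every outcome of the rounding has overlap at most $t$, and some outcome has cost at most $\rho\cdot\opt_s(G)$. It remains to enumerate the outcomes.

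Assign distinct vectors $a_C\in\{0,1\}^g$ to the blocks, where $g=\lceil\log_2n\rceil$. Draw $z_0\in\mathbb Z_{t-1}$ and $z\in\mathbb Z_{t-1}^g$ uniformly and independently, and select $C$ if $z_0+\langle z,a_C\rangle\in\{0,1\}$. The difference of any two vectors $a_C$ has an entry $\pm1$. So the values $z_0+\langle z,a_C\rangle$ are uniform and pairwise independent, as required. This sample space has polynomial size $(t-1)^{g+1}$. Moreover, $\lambda$ is compared with at most $n$ numbers, so $O(n)$ values of $\lambda$ represent all cases. We try all combinations and convert the cheapest labeling using Lemma~\ref{lem:labels}.

For $s<10$, apply Lemma~\ref{lem:solve} with $\rho=\max\{3,t/r\}$, and let $U=\{u\in A\mid q_u>\lambda\}$. No bad star has a set $T$ of $t$ leaves in $A$, since \eqref{eq:cap} would give $\sum_{u\in T}q_u\le t-\rho r\le0$. Hence $L_U$ has overlap at most $t$. The proofs of Lemmas~\ref{lem:survive} and~\ref{lem:cost} apply with all vertices of $A$ treated as strong, and we again try all relevant values of $\lambda$.
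\end{proof}

Together, the three theorems give the exact trade-off between cost and overlap for $s\ge 10$ and all factors from 3 upwards.

\begin{corollary}\label{cor:threshold}
Assume the Unique Games Conjecture and $\cclass{P}\neq\cclass{NP}$. For constants $10\le s\le t$ and $\rho\ge3$, an $(s,t,\rho)$-approximation exists if and only if
\[
    t\ \ge\ s+\frac{s-1}{\rho-1}.
\]
Moreover, for $10\le s<t\le(3s-1)/2$, the best achievable factor is exactly $(t-1)/(t-s)$.
\end{corollary}
\begin{proof}
For $t=s$, the inequality fails, and Theorem~\ref{thm:strict} excludes every constant factor. For $t>s$, the inequality is equivalent to $\rho\ge(t-1)/(t-s)$, so Theorems~\ref{thm:hard} and~\ref{thm:alg} apply. The same two theorems give the last statement, since $t\le(3s-1)/2$ is equivalent to $(t-1)/(t-s)\ge3$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Unless $\cclass{P}=\cclass{NP}$, constant-factor approximation for \CEPVS{} cannot be combined with a strict bound $s\ge2$ on the overlap. Under the Unique Games Conjecture, and for $s\ge10$, we determined how far the bound must be relaxed: a factor $\rho\ge3$ takes exactly $\lceil(s-1)/(\rho-1)\rceil$ additional clusters per vertex.

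Two ranges remain open. For $s<10$, our bounds are $(t-1)/(t-s)$ and $\max\{3,t/(t-s)\}$. The assumption $s\ge10$ comes from the load test in Lemma~\ref{lem:survive}, and we do not know whether small overlaps have a different threshold. For $t>(3s-1)/2$, we achieve factor 3, while our lower bound is smaller. The lower bound also says nothing about the problem without an overlap bound. It would be interesting to know whether, for large $t/s$, the threshold coincides with that of the unrestricted problem.

\end{document}
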